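# Edgeworth Expansions for Maxima with Degenerate Covariance and Small Leverage, with an Application to the Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Gaussian measure of a polyhedron with $q$ facets, in any dimension, stays bounded when the covariance acquires an imaginary part of relative size $c/\log 2q$. From this we derive Edgeworth expansions for maxima of linear forms in a sum of independent vectors with polynomially small leverage. No condition is put on the correlations between the forms. For least squares the expansion holds to every order, if the errors have uniformly bounded moments and a density component bounded below on an interval. For bounded identically distributed summands, possibly lattice, a one-dimensional Cramér condition on each form gives a one-term expansion at thresholds of at least one standard deviation. For the cubic spline estimator of a positive Lipschitz density with step $h\asymp n^{-\delta}$, $0<\delta<1$, the Gaussian approximation of the maximum deviation from the mean has error $O(n^{\varepsilon}(h+1/(nh)))$. This doubles the known exponent.

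**Keywords:** Spline Estimator, Maximum Deviation, Edgeworth Expansion, Degenerate Covariance, Gaussian Measure of Polyhedra

## 1. Introduction

This work starts from the paper [1] of Muminov and Soatov, whose methods go back to [2]. We keep their notation for the spline estimator.

Take $n$ independent observations with density $f$ on $[0,1]$ and empirical distribution function $F_n$. Put $h=1/N$, $x_k=kh$, $T_k=[x_{k-1},x_k]$ and $d_k=(F_n(x_k)-F_n(x_{k-1}))/h$. The cubic spline $S_n$ interpolates $F_n$ at the points $x_k$ and satisfies $S_n'(0)=d_1$, $S_n'(1)=d_N$. Its derivative has the form $S_n'(x)=\sum_j w_j(x)d_j$. Set $\sigma_N^2(x)=\sum_j w_j^2(x)$ and

$$\xi_n^*(x)=\sqrt{nh}\,\frac{S_n'(x)-ES_n'(x)}{\sigma_N(x)\sqrt{f(x)}},\qquad \eta_n(x)=\frac1{\sigma_N(x)}\sum_{j=1}^N w_j(x)\zeta_j,$$

where the $\zeta_j$ are independent standard normal variables. For $l_n>0$, let $Q_n$ and $Q_n^{(1)}$ be the distribution functions of $l_n\max|\xi_n^*|-l_n^2$ and $l_n\max|\eta_n|-l_n^2$.

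For $h=n^{-\delta}$ and $l_n\sim\sqrt{2\log N}$, Theorem 2 of [1] bounds the Lévy distance between $Q_n$ and $Q_n^{(1)}$ by $Cn^{-\gamma}$ for every $\gamma<\frac12\min(\delta,1-\delta)$. The maximum is two-sided, so one expects the skewness term to cancel and the error to be much smaller. There are two obstacles to proving this. The process is degenerate: nearby values are almost perfectly correlated, and even the variance of $\eta_n'$ has zeros [1, Theorem 5]. Also, the estimator is a function of lattice variables.

We treat both obstacles in a general setting. Let $\mathcal P_q$ be the class of intersections of at most $q$ closed half-spaces of $\mathbb R^d$. A bound for $P(Y\in K)$ that is uniform over $K\in\mathcal P_q$ applies to the maximum of any $q$ linear forms in $Y$, whatever their correlations. Let $\Phi$ be the standard Gaussian measure and put $L=\log(nq)$.

Theorem 1 of the second section is the bound for complex covariances, and Theorem 2 turns it into estimates for Edgeworth terms. Theorem 3 concerns $Y=\sum e_ia_i$, where $\sum a_ia_i^{\top}=I$ and $\rho=\max|a_i|$. This is the normalized error of a least squares fit with largest leverage $\rho^2$. Suppose that the independent standardized errors $e_i$ have uniformly bounded moments and a density component bounded below on an interval, and that $\rho L^2\le n^{-\alpha}$. Then, for every $m$,

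$$\sup_{K\in\mathcal P_q}\Big|P(Y\in K)-\sum_{k=0}^m P_k(-\partial)\Phi(K)\Big|\le C(\rho L^{3/2})^{m+1},$$

where the $P_k$ are the Edgeworth polynomials. For designs with $\rho^2\asymp d/n$ and polynomial $q$, this allows $d=n^{1-c}$ with any $c>0$.

Theorem 4 gives a one-term expansion with error $\rho^{2-\varepsilon}$ for identically distributed summands bounded by $\rho\le n^{-\alpha}$. It requires polynomial $q$, thresholds at least 1, and a Cramér condition on each form separately. Theorem 5 applies this to the spline. If $f$ is positive and Lipschitz and $h\asymp n^{-\delta}$, $0<\delta<1$, then

$$\sup_y|Q_n(y)-Q_n^{(1)}(y)|\le Cn^{-\gamma}\qquad\text{for every }\gamma<\min(\delta,1-\delta).$$

Rates and expansions for suprema of kernel estimators were studied by Hall [3], [4]. A high-dimensional expansion for nondegenerate covariance is due to Koike [5]; see also [6], [7]. For unrestricted covariance, first-order bounds have recently reached the rates $n^{-1/3}$ [8] and nearly $n^{-1/2}$ [9], with no leverage condition. The closest predecessors of Theorem 1 are Nazarov's inequality [10], [11], its scale-free form [12], and the derivative bounds of [13] and [14]. The bounds of [13] cover two derivatives for all polyhedra, and three under conditions on the angles between facets. Those of [14] cover all orders for rectangles. Theorem 1 covers all even orders and all polyhedra.

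## 2. Statements and Proofs of the Main Results

For a complex measure $\mu$ on $\mathbb R^d$ put $\|\mu\|_q=\sup_{K\in\mathcal P_q}|\mu(K)|$. This quantity is invariant under invertible affine maps, and

$$\|\mu*\nu\|_q\le\|\mu\|_q\,|\nu|_{\rm var},\tag{1}$$

where $|\nu|_{\rm var}$ is the total variation.

Let $\Phi_\Sigma$ be the measure with Fourier transform $\exp(-t^{\top}\Sigma t/2)$. For complex symmetric $\Sigma$ with positive definite real part, it is a complex measure that depends holomorphically on $\Sigma$. We write $\varphi$ for the density of $\Phi=\Phi_I$, $\Delta_A=\sum A_{ij}\partial_i\partial_j$, and $\|A\|$ for the operator norm. A quantity is *negligible* if it is $O(n^{-B})$ for every $B$.

We shall use Nazarov's inequality [10], [11]. If $G_1,\dots,G_q$ are jointly Gaussian with arbitrary means and variances at least $s^2$, then

$$P(t<\max_jG_j\le t+x)\le x\big(\sqrt{2\log q}+2\big)/s.\tag{2}$$

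**Theorem 1.** *Put $\theta_q=1/(175\log 15q)$. Let $\Sigma$ be real positive definite, and let $\Gamma$ be real symmetric with $-\theta_q\Sigma\le\Gamma\le\theta_q\Sigma$. Then, in every dimension,*

$$\|\Phi_{\Sigma+i\Gamma}\|_q\le4.$$

*Consequently, for all real symmetric matrices $A_1,\dots,A_k$,*

$$\|\Delta_{A_1}\cdots\Delta_{A_k}\Phi\|_q\le4(4k/\theta_q)^k\|A_1\|\cdots\|A_k\|.\tag{3}$$

**Proof.** We first treat dilations. We use the recurrence for polyhedral splines [15], with nearest points as centres, as in Rogers' dissection [16]. The idea of bounding face integrals by the measure of disjoint outer pieces is Nazarov's.

Let $K\in\mathcal P_q$ have nonempty interior, since otherwise its measure is zero. For a face $Q$ of $K$, let $z_Q$ be the point of $Q$ nearest to the origin. For a facet $Q'$ of $Q$, let $b(Q,Q')$ be the distance from $z_Q$ to the affine hull of $Q'$. Integrals over a face are taken with respect to Lebesgue measure on its affine hull. For $t\ge0$ and Borel $g\ge0$,

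$$\int_{(1+t)Q}g=\int_Qg(x+tz_Q)\,dx+\sum_{Q'}b(Q,Q')\int_0^t\!\int_{(1+s)Q'}g(x+(t-s)z_Q)\,dx\,ds.\tag{4}$$

To see this, dilate $Q+tz_Q$ about its point $(1+t)z_Q$ with ratio $1+s$, $0\le s\le t$. The final set is $(1+t)Q$. The facet $(1+s)Q'+(t-s)z_Q$ moves outward with normal speed $b(Q,Q')$, and the facets sweep the added region once, up to a null set.

A *flag* of length $j$ is a chain $K=Q_0\supset\dots\supset Q_j$ in which each face is a facet of the preceding one. There are at most $q^j$ such flags. For a flag put $z_i=z_{Q_i}$ and $b_i=b(Q_{i-1},Q_i)$. For $x\in Q_j$ and a probability vector $\lambda=(\lambda_0,\dots,\lambda_j)$, put $y=\sum\lambda_iz_i$ and $U=\langle x,y\rangle$.

Let $\nu_j$ be the sum, over flags of length $j$, of the measures

$$\frac{b_1\cdots b_j}{j!}\,\varphi(x)\,dx\,d\lambda,$$

where $d\lambda$ is the uniform probability on the simplex. Iterating (4) with $g=\varphi$ gives

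$$\Phi((1+t)K)=\sum_{j=0}^dt^j\int\exp\big(-tU-t^2|y|^2/2\big)\,d\nu_j,\qquad t\ge0.\tag{5}$$

The nearest point property says that $\langle x,z_i\rangle\ge|z_i|^2$ for $x\in Q_i$. It follows that

$$|y|^2\le\sum\lambda_i|z_i|^2\le U,\qquad b_i\le|z_i-z_{i-1}|\le|z_i|\le|z_j|.$$

In particular, for complex $|t|\le1$ the exponent in (5) has modulus at most $2|t|U$. Put $I_j(s)=\int e^{sU}d\nu_j$. The terms of (5) are nonnegative and their sum is at most 1, so

$$I_j(-2t)\le t^{-j},\qquad 0<t\le1.\tag{6}$$

We also need a crude bound for a positive argument. Fix a flag and $\lambda$, and let $\Pi$ be the orthogonal projection onto the span of $y$ and $z_j$. For $x\in Q_j$ the inequalities above give $|z_j|\le|\Pi x|$, $|y|\le|\Pi x|$ and $U\le|\Pi x|^2$. Moreover,

$$b_1\cdots b_j/j!\le e^{|z_j|}\le e^{2+|\Pi x|^2/8}.$$

The form $|x|^2-|\Pi x|^2/2$ is positive definite, and its restriction to any linear subspace has determinant at least $1/4$. Hence the integral of $e^{|\Pi x|^2/4}\varphi(x)$ over any affine subspace is at most 2. Therefore

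$$I_j(1/8)\le2e^2q^j\le15q^j.\tag{7}$$

Put $\ell=\log15q$ and $t_0=1/(32\ell)$. The number $2t_0$ is a convex combination of $-2t_0$ and $1/8$, in which $1/8$ has weight at most $1/\ell$. By (6), (7) and Hölder's inequality,

$$I_j(2t_0)\le t_0^{-j}(15q^j)^{1/\ell}\le t_0^{-j}e^{\max(j,1)}.$$

Since $\theta_q<t_0/(2e)$, the right side of (5) is holomorphic near the disc $|t|\le\theta_q$ and is bounded there by $e+\sum_{j\ge1}2^{-j}<4$. By analytic continuation it equals $\Phi_{(1+t)^{-2}I}(K)$. Affine invariance now gives

$$\|\Phi_{e^{is}\Sigma'}\|_q\le4\quad\text{for }|s|\le2\theta_q\text{ and every real positive definite }\Sigma'.\tag{8}$$

For the general case write $\theta=\theta_q$. The matrices $\Sigma_\pm=\frac12(\Sigma/\cos\theta\pm\Gamma/\sin\theta)$ are positive definite. On the strip $|\operatorname{Im}z|\le\theta$ consider

$$g(z)=\big(\Phi_{e^{z+i\theta}\Sigma_+}*\Phi_{e^{z-i\theta}\Sigma_-}\big)(K).$$

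This function is holomorphic. It is bounded, because the total variations of the factors do not depend on $\operatorname{Re}z$. On each boundary line one factor is a probability measure and the other satisfies (8), so $|g|\le4$ there by (1). The three lines theorem gives $|g(0)|\le4$, and $g(0)=\Phi_{\Sigma+i\Gamma}(K)$.

For (3), let $\|A_j\|=1$ and apply Cauchy's inequality to $\Phi_{I+\sum z_jA_j}(K)$ on the polydisc $|z_j|\le\theta_q/(2k)$. Differentiation in $z_j$ acts as $\frac12\Delta_{A_j}$. This proves Theorem 1.

Now let $Y_1,\dots,Y_n$, $n\ge3$, be independent centered vectors in $\mathbb R^d$, and let $\mu$ be the law of $Y=\sum Y_i$. Let $\kappa_r(t)$ be the $r$th cumulant of $\langle t,Y\rangle$. The Edgeworth polynomials are defined by the formal identity

$$\exp\Big(\sum_{r\ge3}z^{r-2}\kappa_r(t)/r!\Big)=\sum_{k\ge0}z^kP_k(t).$$

We assume that, for some $\rho\le1$,

$$E\,|Y_i|^rY_iY_i^{\top}\le B_r\rho^r\,EY_iY_i^{\top},\qquad r=1,2,\dots\tag{9}$$

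Taking traces shows that $E|Y_i|^r\le C_r\rho^r$. Put $\omega=\rho L^{3/2}$.

**Theorem 2.** *Let (9) hold and let $\operatorname{Cov}Y\le I$. With constants depending only on $j,k,m$ and $(B_r)$:*

*1) for $t\ge1/2$,* $\ \|\Delta_I^jP_k(-\partial)\Phi_{tI}\|_q\le CL^j\omega^k$;

*2) for $t\ge\rho^2$,*

$$\Big\|\mu*\Phi_{tI}-\sum_{k=0}^mP_k(-\partial)\Phi_{\operatorname{Cov}Y+tI}\Big\|_q\le Cn\big(\omega/\sqrt t\,\big)^{m+3}.$$

**Proof.** Express cumulants through moments. Since the $Y_i$ are centered, $\kappa_{r+2}(\partial)$ is a fixed linear combination of operators

$$\mathcal D=\sum_iE\big[\partial_{Y_i}^2\,\partial_{u_{i1}}\cdots\partial_{u_{ir}}\big],$$

where each $u_{il}$ is $Y_i$ or one of several independent copies of $Y_i$.

Let $\tau$ be bounded away from zero, and let $Z$ be a standard Gaussian vector. At the point $\sqrt\tau Z$, the density of $\partial_{u_{i1}}\cdots\partial_{u_{ir}}\Phi_{\tau I}$ with respect to $\Phi_{\tau I}$ is a Hermite polynomial $H_i$. It satisfies

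$$|H_i|\le C(1+\chi_i)^r\prod_l|u_{il}|,\qquad \chi_i=\max_l|\langle u_{il},Z\rangle|/|u_{il}|.$$

Thus, for any measure $\nu$ with a Schwartz density,

$$\mathcal D(\Phi_{\tau I}*\nu)=E\big[(\Delta_{A(Z)}\nu)(\,\cdot-\sqrt\tau Z)\big],\qquad A(Z)=\sum_iE\big[H_iY_iY_i^{\top}\mid Z\big].\tag{10}$$

By (9), the part of $A(Z)$ coming from the events $\chi_i\le2\sqrt L$ lies between $\pm C(\rho\sqrt L)^rI$. The rest has expected norm at most $Cn\rho^{r+2}e^{-L}$. Hence

$$E\|A(Z)\|\le C(\rho\sqrt L)^r.\tag{11}$$

The polynomial $P_k$ is a linear combination of products $\kappa_{r_1+2}\cdots\kappa_{r_l+2}$ with $r_1+\dots+r_l=k$ and $l\le k$. For such a product write $\Phi_{tI}$ as a convolution of $l+1$ equal Gaussian factors. Apply (10) to $l$ of them, with independent vectors $Z$, and apply (3) to the last. By (11) the result is at most $CL^{j+l}(\rho\sqrt L)^k$. This proves the first part.

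For the second part we replace the summands one at a time, as in Lindeberg's method. Let $\mu_i$ be the law of $Y_i$, and let $P_k^{(i)}$ be the polynomials of $Y_1+\dots+Y_i$. Put

$$\Sigma_i=tI+\sum_{l\le i}\operatorname{Cov}Y_l,\qquad \nu_i=\sum_{k\le m}P_k^{(i)}(-\partial)\Phi_{\Sigma_i}.$$

By (1) it suffices to prove $\|\nu_{i-1}*\mu_i-\nu_i\|_q\le C(\omega/\sqrt t)^{m+3}$ for each $i$.

Change coordinates so that $\Sigma_{i-1}=I$. Then (9) holds with $\rho'=\rho/\sqrt t\le1$, and the sum of the first $i-1$ vectors has covariance at most $I$. If $p_l$ are the polynomials of $Y_i$ alone, then $P_k^{(i)}=\sum_lP_{k-l}^{(i-1)}p_l$. Therefore

$$\nu_{i-1}*\mu_i-\nu_i=\sum_{k\le m}\big(P_k^{(i-1)}(-\partial)\Phi_{I/2}\big)*\lambda_{m-k},$$

where

$$\lambda_b=\Phi_{I/2}*\mu_i-\sum_{l\le b}p_l(-\partial)\Phi_{I/2+\operatorname{Cov}Y_i}.$$

To bound $\lambda_b$, regard $\Phi_{I/2}*\mu_i$ and $\Phi_{I/2+\operatorname{Cov}Y_i}$ as averages of translates of $\Phi_{I/2}$, by $Y_i$ and by a Gaussian vector with the same covariance. Expand the translates by Taylor's formula to order $b+2$. The terms with at most $b+2$ derivatives in total cancel, because $p_l$ contains only degrees at least $l+2$ when $l\ge1$. For the other terms and the remainders use

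$$|\partial_{u_1}\cdots\partial_{u_r}\Phi_{I/2}|_{\rm var}\le C_r|u_1|\cdots|u_r|,$$

where $C_r$ does not depend on $d$. This gives $|\lambda_b|_{\rm var}\le C(\rho')^{b+3}$.

By (1) and the first part, the $k$th term of the sum is at most $C(\rho'L^{3/2})^k(\rho')^{m-k+3}$. This proves Theorem 2.

It remains to remove the smoothing factor $\Phi_{tI}$. We do so by extrapolating in $t$.

**Theorem 3.** *Let $Y=\sum e_ia_i$, where the $a_i\in\mathbb R^d$ are nonrandom, $\sum a_ia_i^{\top}=I$ and $\rho=\max|a_i|$. Let the $e_i$ be independent, with mean 0, variance 1 and $E|e_i|^{r+2}\le B_r$ for all $r$. Suppose that the law of each $e_i$ dominates $c_0$ times Lebesgue measure on an interval of length $c_0>0$. If $\rho L^2\le n^{-\alpha}$ with $\alpha>0$, then for every $m\ge0$*

$$\Big\|\mu-\sum_{k=0}^mP_k(-\partial)\Phi\Big\|_q\le C(\rho L^{3/2})^{m+1},$$

*where $C$ depends only on $m,\alpha,c_0$ and $(B_r)$. In particular, $|P(Y\in K)-\Phi(K)|\le C\rho^2L^3$ for all $K\in\mathcal P_q$ with $K=-K$.*

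**Proof.** Condition (9) holds. Also $d\le n$ and $\rho\ge n^{-1/2}$, so we may take $n$ large.

We extract a Gaussian factor by the splitting method (see [17]). Put $s=n^{-\alpha/2}$ and $p=c_0\sqrt s$. Consider the normal law of variance $s$ centered at the midpoint of the interval belonging to $e_i$. Its restriction to that interval, multiplied by $p$, is dominated by the law of $e_i$. So, up to a negligible error in variation, $e_i$ is a mixture in which this normal law is chosen with probability $p$.

Let $\mathcal J$ be the set of indices at which it is chosen. The matrix Chernoff inequality [18] shows that $\sum_{i\in\mathcal J}a_ia_i^{\top}\ge pI/2$ outside an event of probability at most $d\exp(-p/(8\rho^2))$, which is negligible. Conditioning on $\mathcal J$, we see that $\mu$ differs negligibly in variation from $\mu'*\Phi_{\tau I}$. Here $\mu'$ is a subprobability measure and $\tau=sp/2\asymp n^{-3\alpha/4}$.

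Fix $K\in\mathcal P_q$ and large integers $m'$ and $r$. Put $t_1=\omega^2n^{\alpha/2}$ and

$$R(t)=\Big(\mu*\Phi_{tI}-\sum_{k\le m'}P_k(-\partial)\Phi_{(1+t)I}\Big)(K).$$

If $\mu$ is replaced by $\mu'*\Phi_{\tau I}$, the $r$th derivative of $R$ is at most $C(L/\tau)^r$, by (1), (3) and Theorem 2. Since $t_1L/\tau\le Cn^{-3\alpha/4}$, we obtain

$$\Big|\sum_{j=0}^r(-1)^j\binom rjR(jt_1)\Big|\le Cn^{-3\alpha r/4}.$$

For $j\ge1$, Theorem 2 gives $|R(jt_1)|\le Cn^{1-\alpha(m'+3)/4}$. If $m'$ and $r$ are large enough, it follows that $|R(0)|\le Cn^{-(m+1)/2}\le C\omega^{m+1}$. The terms with $m<k\le m'$ are also $O(\omega^{m+1})$.

Finally, $P_1$ is odd, so $P_1(-\partial)\Phi(K)=0$ when $K=-K$. This proves Theorem 3.

A lattice sum has no Gaussian factor. The next theorem uses instead the fact that the boundary of $K$ is nearly flat at most of its points.

**Theorem 4.** *Let the $Y_i$ be independent, identically distributed and centered, with $\operatorname{Cov}Y=I$ and $|Y_i|\le\rho\le n^{-\alpha}$, $\alpha>0$. Let*

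$$K=\{x:\langle v_j,x\rangle\le b_j,\ 1\le j\le q\},\qquad |v_j|=1,\quad b_j\ge1,\quad q\le n^{\beta}.$$

*Suppose that, for some $c_0>0$ and every $j$,*

$$|Ee^{it\langle v_j,Y\rangle}|\le e^{-c_0/\rho^2}\qquad\text{for }\rho^{-1}\le|t|\le\rho^{-2}.\tag{12}$$

*Then for every $\varepsilon>0$*

$$|P(Y\in K)-\Phi(K)-P_1(-\partial)\Phi(K)|\le C\rho^{2-\varepsilon},$$

*where $C$ depends only on $\alpha,\beta,c_0,\varepsilon$.*

**Proof.** We take $\varepsilon<1/10$ and $n$ large, and prove the bound $C\rho^{2-6\varepsilon}$. Note that $n\rho^2\ge d\ge1$. Put

$$\theta=\rho^{1-\varepsilon},\quad n_1=\lceil n\rho^{2-4\varepsilon}\rceil,\quad s=\sqrt{n_1/n}\asymp\rho^{1-2\varepsilon},\quad a=sL,\quad r=\lceil1/\varepsilon\rceil.$$

Let $Z,Z'$ be standard Gaussian vectors, independent of each other and of the $Y_i$. Set

$$D=Y_1+\dots+Y_{n_1},\qquad V=Y-D+sZ',\qquad \Psi=P_1(-\partial)\Phi.$$

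Apply the second part of Theorem 2 with large $m$ to $Y$ and to $Y-D$. Then use the first part to drop the terms with $k\ge2$ and to reset the covariance to $I$. The third cumulants of $Y-D$ are those of $Y$ multiplied by $1-s^2$. We find that

$$\|\nu-\Phi-\Psi\|_q\le Ca^2L\tag{13}$$

whenever $\nu$ is the law of $V$, of $V+aZ$, or of $Y+\sqrt k\theta Z$ with $1\le k\le r$. Hence it suffices to estimate

$$\mathcal E=\sum_{k=0}^r(-1)^k\binom rkP(Y+\sqrt k\theta Z\in K).$$

*Step 1: a single linear form.* Let $\chi$ be the characteristic function of $\langle v_j,D\rangle$. Boundedness of the summands for $|t|\le1/\rho$, and (12) for larger $|t|$, give

$$|\chi(t)|\le\exp\big(-cs^2\min(t^2,\rho^{-2})\big),\qquad|t|\le\rho^{-2}.$$

Let $H_k$ be the distribution function of $\langle v_j,D+\sqrt k\theta Z\rangle$. Esseen's inequality [19, Chapter III] bounds the probability of an interval of length $y$ by $C\max(y,1/T)\int_{-T}^T|\chi|$. With $T=\rho^{-2}$ it yields

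$$H_k(x+y)-H_k(x)\le C(y+\rho^2)/s.\tag{14}$$

Convolve each $H_k$ with the law of $\rho^2X$, where $E|X|<\infty$ and the characteristic function of $X$ vanishes outside $[-1,1]$. By (14), this changes $H_k$ by at most $C\rho^2/s$. Fourier inversion and the bound $(\theta/s)^{2r}\le C\rho$ then give

$$\Big|\sum_k(-1)^k\binom rkH_k(x)\Big|\le\frac{C\rho^2}s+C\int_{|t|\le\rho^{-2}}|\chi(t)|\big(1-e^{-\theta^2t^2/2}\big)^r\frac{dt}{|t|}\le C\rho.\tag{15}$$

*Step 2: linearization.* Put $M_j(y)=\langle v_j,y\rangle-b_j$ and $M=\max_jM_j$. Let $v(y)$ be the normal $v_j$ with the first maximizing index, and set

$$R(y)=\max_j\big\{a|v_j-v(y)|+M_j(y)-M(y)\big\}\in[0,2a].$$

Call $w$ *small* if $|\langle v_j,w\rangle|\le a$ and $|\langle v_j-v_l,w\rangle|\le a|v_j-v_l|$ for all $j,l$. For small $w$,

$$|M(y+w)-M(y)|\le a,\qquad 0\le M(y+w)-M(y)-\langle v(y),w\rangle\le R(y).$$

We have $Y+\sqrt k\theta Z=V+W_k$, where $W_k=D-sZ'+\sqrt k\theta Z$. By Bernstein's inequality, all the $W_k$ are small outside a negligible event.

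Let $B=\{|M(V)|\le a\}$ and suppose that all the $W_k$ are small. Outside $B$, the indicator of $\{V+W_k\in K\}$ does not depend on $k$. On $B$, it equals the indicator of $\{M(V)+\langle v(V),W_k\rangle\le0\}$, unless this linear expression lies in $(-R(V),0]$. Conditioning on $(Y-D,Z')$ and using (14) and (15), we get, up to a negligible term,

$$|\mathcal E|\le C\rho P(B)+Cs^{-1}E[R(V);B].\tag{16}$$

By (2), (13) and the bound $\|\Psi\|_q\le C\omega$, we have $P(B)\le Ca\sqrt L$.

*Step 3: dependence on the level.* Put $K_t=\{M\le t\}$, $G(t)=\Phi(K_t)$ and $G_1(t)=\Psi(K_t)$. We claim that for $|t|\le1/4$ and all $x$,

$$G(t+x)+G(t-x)-2G(t)\le CL^2x^2,\qquad |G_1(t+x)-G_1(t)|\le C\rho L^2|x|^{1-\varepsilon}.\tag{17}$$

By Prékopa's theorem $G$ is log-concave. It is positive for $t\ge-1/2$. At such a point let $\lambda\ge0$ be the right derivative of $\log G$, and put $g(u)=\Phi(uK_t)$. Since $b_j+t\ge1/2$, we have $(1-y)K_t\subset K_{t-y/2}$ for $0\le y<1$. Hence $g(1-y)\le e^{-\lambda y/2}g(1)$.

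By (3), $|g''|\le CL^2$ on $[1/2,1]$. If $\lambda\ge16$, the choice $y=4/\lambda$ gives

$$G(t)/2\le g(1)-2g(1-y)+g(1-2y)\le CL^2/\lambda^2.$$

Thus $\lambda^2G(t)\le CL^2$, which is also trivially true for $\lambda<16$. By log-concavity, $G''\le\lambda^2G\le CL^2$ on $(-1/2,\infty)$ in the sense of distributions. This proves the first claim for $|x|\le1/4$, and it is trivial for larger $|x|$.

For the second claim we may assume $|x|\le1$. Let $O$ be any translate of the layer between $K_t$ and $K_{t+x}$. For $\|A\|=1$ and real $|z|\le1/4$, put $\psi(z)=\Phi_{I/2+zA}(O)$. By (2) and (3), $|\psi|\le C\sqrt L|x|$ and $|\psi^{(r)}|\le CL^r$. The Landau–Kolmogorov inequality gives

$$|\psi'(0)|\le C\big(\sup|\psi|+(\sup|\psi|)^{1-1/r}(\sup|\psi^{(r)}|)^{1/r}\big)\le CL^{3/2}|x|^{1-\varepsilon}.$$

Since $\psi'(0)=\frac12\Delta_A\Phi_{I/2}(O)$, the claim follows from (10) and (11) applied to $\kappa_3$.

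*Step 4: the term $E[R(V);B]$.* The variable $\zeta=\langle v(V),Z\rangle$ is standard normal and independent of $V$. By convexity, $M(V+aZ)-M(V)-a\zeta\ge0$.

Let $j$ attain the maximum in the definition of $R(V)$. The last difference is at least $R(V)$ when $\langle v_j-v(V),Z\rangle\ge|v_j-v(V)|$. Given $V$, this inequality and $|\zeta|\le2$ hold together with probability at least $1/10$. Therefore

$$\tfrac1{10}E[R(V);B]\le\int_{-5a}^{5a}\big[P(M(V)+a\zeta\le t)-P(M(V+aZ)\le t)\big]\,dt.$$

By (13), the integrand is $E(G+G_1)(t-a\zeta)-(G+G_1)(t)+O(a^2L)$. By (17) and the symmetry of $\zeta$, this is at most $CL^2a^{2-\varepsilon}$.

Substituting in (16), we get $|\mathcal E|\le CL^3a^{2-\varepsilon}\le C\rho^{2-6\varepsilon}$. This proves Theorem 4.

We return to the spline. Its weights decay geometrically with ratio $\sigma=\sqrt3-2$, the number that locates the zeros in [1, Theorem 5]. This decay supplies condition (12).

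**Theorem 5.** *Let $f$ be positive and Lipschitz on $[0,1]$, and let $h\asymp n^{-\delta}$, $0<\delta<1$. Then for every $\varepsilon>0$*

$$\sup_y|Q_n(y)-Q_n^{(1)}(y)|\le Cn^{\varepsilon}\Big(h+\frac1{nh}\Big).$$

**Proof.** We take $\varepsilon$ small and $n$ large.

*Step 1: the weights.* The slopes $m_i=S_n'(x_i)$ satisfy

$$m_{i-1}+4m_i+m_{i+1}=3(d_i+d_{i+1})\quad(0<i<N),\qquad m_0=d_1,\quad m_N=d_N.$$

For $x=x_{i-1}+th\in T_i$,

$$S_n'(x)=g_0(t)m_{i-1}+g_1(t)m_i+6t(1-t)d_i,\tag{18}$$

where $g_0=(1-t)(1-3t)$ and $g_1=t(3t-2)$.

Let $J$ denote a tridiagonal matrix with rows $(1,4,1)$, of the appropriate order. By the Neumann series, $|(J^{-1})_{ij}|\le2^{-|i-j|}$. Hence, on $T_i$,

$$|w_j(x)|+h|w_j'(x)|\le C2^{-|i-j|}.\tag{19}$$

Since $\sum_jw_j=1$, it follows that $\sigma_N\asymp1$.

The rows of $J^{-1}$ satisfy the homogeneous recurrence away from the diagonal. So the vector $Jw(x)$ has a bounded number of nonzero entries, with indices near $1$, $i$ and $N$. Consequently, every $z$ in the span of two vectors $w(x),w(x')$ satisfies

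$$\|z\|_{\ell^1}\le C\|Jz\|_{\ell^1}\le C|Jz|\le C|z|.\tag{20}$$

Call $T_i$ *inner* if $\log^2n<i<N-\log^2n$. With $\kappa=(1-\sigma)/2$, the sequence

$$\kappa\sum_{j\le i}\sigma^{i-j}d_j+\kappa\sum_{j>i}\sigma^{j-i-1}d_j$$

satisfies the same recurrence as $m_i$. Their difference solves the homogeneous recurrence, so it is at most $C(|\sigma|^i+|\sigma|^{N-i})\max|d_j|$ in modulus. Thus on an inner cell, for $k\ge1$ and up to negligible errors,

$$w_{i+k}=\kappa\sigma^{k-1}(\sigma g_0+g_1),\qquad w_{i-k}=\kappa\sigma^{k-1}(g_0+\sigma g_1).\tag{21}$$

The polynomials $g_0,g_1$ have no common zero, and $\sigma^2\ne1$. Hence at every $t\in[0,1]$ one of the two brackets in (21) has modulus at least $c>0$.

*Step 2: reduction to a polyhedron.* Let $p_j=\int_{T_j}f$, let $n_j$ be the number of observations in $T_j$, and let $\pi=(\sqrt{p_j})_j$. Consider

$$Y=\big((n_j-np_j)/\sqrt{np_j}\big)_j.$$

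This vector lies in $\pi^\perp$ and has identity covariance there. It is a sum of $n$ independent identically distributed centered vectors of length at most $\rho=(n\min p_j)^{-1/2}\asymp(nh)^{-1/2}$. We have

$$\xi_n^*(x)=\langle v(x),Y\rangle,\qquad v(x)=\Big(\frac{w_j(x)}{\sigma_N(x)}\sqrt{\frac{p_j}{hf(x)}}\Big)_j.$$

By (19) and the assumptions on $f$,

$$|v(x)-w(x)/\sigma_N(x)|\le Ch,\qquad|\langle v(x),\pi\rangle|\le C\sqrt h.\tag{22}$$

Outside a negligible event, $\xi_n^*$ and $\eta_n$ have Lipschitz constants at most $Cn^3$. Restricting $x$ to a grid of step $n^{-5}$ therefore changes their maxima by at most $Cn^{-2}$. By (2), applied to $\eta_n$, it suffices to compare the distribution functions of the two grid maxima at every level $u$.

Put $u_0=\sqrt{2(1-\varepsilon)\log N}$. Choose $cN/\log^2n$ grid points at least $3\log^2n$ cells apart. By (19), the values of $\eta_n$ at these points differ by less than 1, outside a negligible event, from independent normal variables of variance $1-o(1)$. Each of these variables exceeds $u_0+1$ with probability $N^{-1+\varepsilon-o(1)}$. So the grid maximum of $|\eta_n|$ is at most $u_0$ with negligible probability. By monotonicity it suffices to treat $u\ge u_0$.

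By (18), the vectors $v(x)$ belonging to one cell lie in a subspace of dimension at most 3. Apply Bernstein's inequality on a fixed fine net of the unit sphere of that subspace. This gives

$$P\big(\max_{T_i}|\xi_n^*|>u_0\big)\le CN^{-1+2\varepsilon},$$

and the same holds for $\eta_n$. Discarding the cells that are not inner thus costs at most $Chn^{3\varepsilon}$. We are left with the symmetric polyhedron

$$K=\{y\in\mathbb R^N:\ |\langle v(x),y\rangle|\le u\ \text{ for all grid points }x\text{ of inner cells}\}.$$

*Step 3: the Cramér condition.* We apply Theorem 4 to $K\cap\pi^\perp$. By (22), the projections of the $v(x)$ onto $\pi^\perp$ have length $1+O(h)$, so the normalized thresholds exceed 1. The left side of (12) is $|\sum_jp_je^{i\tau w_j(x)}|^n$, where $c\le|\tau|\le C/\rho$.

Follow the geometric sequence in (21) whose bracket is bounded away from zero. Within $O(\log n)$ steps we reach an index $j$ with $c_1\le|\tau w_j|\le1$, for a constant $c_1>0$. By (19), at least $N/2$ indices $l$ satisfy $|\tau w_l|\le c_1/2$. Hence

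$$1-\Big|\sum_kp_ke^{i\tau w_k}\Big|^2\ge p_j\sum_lp_l\big(1-\cos\tau(w_j-w_l)\big)\ge ch,$$

which proves (12). As $K$ is symmetric, Theorem 4 gives

$$|P(Y\in K)-\Phi_{I-\pi\pi^{\top}}(K)|\le C(nh)^{-1+\varepsilon}.$$

*Step 4: comparison of the Gaussian laws.* We use the Gaussian case of [13, Theorem 1.2 and Remark 2.1]. Let $K\in\mathcal P_q$, where $q$ is at least 3 and at least the dimension, and let $I+A$ be a covariance matrix. Suppose that $|\langle Ae,e'\rangle|\le\Delta\le1/3$ whenever $e,e'$ are unit vectors in the span of a pair of normals of $K$. Then

$$|\Phi_{I+A}(K)-\Phi(K)|\le C\Delta\log(1/\Delta)\log q.$$

For $A=-\pi\pi^{\top}$, inequality (20) and $p_j\asymp h$ allow $\Delta=Ch$. The resulting error is $O(h\log^2n)$.

Finally, let $\zeta=(\zeta_1,\dots,\zeta_N)$. By (22), outside a negligible event, $|\langle v(x),\zeta\rangle-\eta_n(x)|\le h\log n$ at all grid points. By (2), replacing $\langle v(x),\zeta\rangle$ by $\eta_n(x)$ costs $O(h\log^{3/2}n)$. Adding the errors and renaming $\varepsilon$ proves Theorem 5.

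We close with the sharpness of these results. The order $1/\log q$ in Theorem 1 is best possible. For a centered cube of Gaussian measure $1/2$, the derivative of $\Phi_{tI}(K)$ at $t=1$ has order $\log q$, and a bound on a region of larger order would contradict Cauchy's inequality.

The bound $\rho^2L^3$ in Theorem 3 is also attained. Let the coordinates of $Y$ be $d$ independent standardized sums of $d$ exponential variables, and let $K=[-u,u]^d$ with $P(|\zeta_1|>u)=1/d$. The classical one-dimensional expansion [19] shows that the error is asymptotic to $u^6/(18ed)\asymp\rho^2L^3$.

Condition (12) cannot be omitted, and Theorem 5 is false for the histogram. With uniform $f$, the maximum deviation of the histogram takes values in two progressions of step $(nh)^{-1/2}$, and it is $O(\sqrt{\log n})$ with probability at least $1/2$. Its law therefore has an atom of size at least $c(nh\log n)^{-1/2}$. For $\delta>1/3$ and small $\varepsilon$, this exceeds the bound of Theorem 5. We have not proved a matching lower bound for the spline, nor determined whether the factors $\rho^{-\varepsilon}$ and $n^\varepsilon$ can be replaced by logarithms.
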